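# On the Universality of the Low Autocorrelation Binary Sequence Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low autocorrelation binary sequence problem has one instance for each length $N$ and no coefficients to choose. We prove that for large $N$ its landscape nevertheless contains every quadratic landscape whose dimension and integer coefficients are at most $N^{c_0}$ in size, where $c_0>0$ is a small absolute constant. The copy is a subcube on which the two objectives agree up to scale, shift and a vanishing error, and which no improving move of a prescribed bounded radius can leave. There are exponentially many copies near every merit factor greater than 1, and this threshold is sharp. Unless $NP\subseteq BPP$, it follows that no polynomial-time method gives confidence intervals for the number of local optima in a given subcube whose endpoints are within a factor $2^{N^{c}}$, for some $c>0$.

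## 1 Introduction

A local search for the minimum of a function on binary strings moves to a better neighbour until none is left. We use the neighbourhood of Hamming radius $r$, so that $r=1$ is the bit-flip neighbourhood. A point is a *local optimum* if no neighbour is better, and a *strict* one if all neighbours are worse. A *subcube*, or schema, is the set of strings obtained by fixing some of the bits.

Eremeev and Reeves [1] derived confidence intervals for the number $\nu$ of local optima from the repetitions among random restarts. They applied them to $NK$ landscapes, the vertex cover problem (VCP) and the low autocorrelation binary sequence (LABS) problem. Their two-sided intervals need basins of equal size, an assumption which failed in their experiments. They also asked how $\nu$ depends on the problem size.

Among these benchmarks LABS has a special place. One has to minimize
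$$E(y)=\sum_{k=1}^{N-1}\Big(\sum_i y_iy_{i+k}\Big)^2,\qquad y\in\{-1,1\}^N,$$
or equivalently to maximize the *merit factor* $N^2/(2E(y))$. For problems with free coefficients, complicated landscapes are obtained by designing an instance (see e.g. [2, 3, 4]). In LABS there is nothing to design.

The published information on its local optima is mostly numerical or heuristic [5]. Sampling [6] and enumeration [7] indicate that $\nu$ grows roughly as $e^{0.45N}$ for $r=1$, and a mean-field model has no local optima with merit factor above about 12.3 [7]. The closest rigorous work is the recent construction of flat Littlewood polynomials [8], which shows that the best merit factor tends to infinity.

Here we show that the choice of an instance can be replaced by the choice of a place in the landscape. Fix a radius and a merit factor greater than 1. Then every quadratic function with polynomially bounded integer coefficients is reproduced near that merit factor, in every LABS landscape of sufficiently large polynomial length, on a subcube that a descent cannot leave. In particular the bit-flip LABS landscapes contain all the VCP landscapes of [1].

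The main obstacle is that local optimality consists of $N$ inequalities, while flatness controls them only on average. We remove the exceptional bits by a Newton-type iteration. It cancels errors by the nonlinear effect of small oscillations, in the spirit of Nash [9], and fixes the bits in stages, as in discrepancy theory [10].

Sect. 2 states and proves the embedding theorem. Sect. 3 draws the consequences for the number of local optima and for its estimation, and Sect. 4 discusses the limits of the result.

## 2 Embedding Quadratic Landscapes

**Theorem 1.** *Let $c_0=10^{-10}$. For all $F>1$, $\varepsilon>0$ and $r\ge1$ there is $c>0$ such that the following holds for all sufficiently large $N$. Let*
$$g(x)=\sum_i g_ix_i+\sum_{i<j}g_{ij}x_ix_j,\qquad x\in\{-1,1\}^d,$$
*where $d\le N^{c_0}$ and the coefficients are integers of modulus at most $N^{c_0}$. Then $\{-1,1\}^N$ contains at least $e^{cN}$ disjoint $d$-dimensional subcubes with the following properties, where $y(x)$ denotes the point of the subcube with free bits $x$.*

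1. *There are $E_0$ and $\sigma>0$ such that $|(E(y(x))-E_0)/\sigma-g(x)|\le N^{-c_0}$ for all $x$.*
2. *If $y'$ is outside the subcube and within distance $r$ of $y(x)$, then $E(y')\ge E(y(x))+cN$.*
3. *The merit factor of every $y(x)$ is within $\varepsilon$ of $F$.*

*For fixed $F,\varepsilon,r$, a randomized algorithm finds such a subcube in time polynomial in $N$, with probability at least $2/3$.*

The proof occupies the rest of this section. Put $\lambda=1+1/F\in(1,2)$, $I=\{0,\dots,N-1\}$ and $e(t)=e^{2\pi it}$. For a finitely supported real sequence $x$ let
$$\hat x(\theta)=N^{-1/2}\sum_jx_je(j\theta),\qquad |x|_p=\|\hat x\|_{L^p[0,1]},\qquad W(x)_i=\frac1N\sum_{j+k-l=i}x_jx_kx_l .$$
Then $|x|_2^2=N^{-1}\sum x_j^2$, and $W(x)$ has transform $|\hat x|^2\hat x$. We write $\|x\|_\infty=\max|x_j|$.

A *kernel* is a pair of sequences $(A,B)$, acting as the matrix $A_{i-j}+B_{i+j}$. Its *entries* are the terms of the two sequences, and its norms $\|\cdot\|_2,\|\cdot\|_\infty$ refer to these entries. The derivative of $W$ at $x$ is the kernel $J(x)$ with
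$$A_k=\frac2N\sum_jx_jx_{j+k},\qquad B_k=\frac1N\sum_jx_jx_{k-j}.$$
If $|x|_6$ and $|x'|_6$ are bounded, Hölder's inequality gives
$$|W(x)-W(x')|_2+\|J(x)-J(x')\|_2=O(|x-x'|_6).\tag{1}$$
If $x$ and $h$ are bounded and $h$ has $s$ nonzero terms, then by expansion
$$\tfrac{N^2}2\big(|x+h|_4^4-|x|_4^4\big)=2N\langle W(x),h\rangle+N\langle h,J(x)h\rangle+O(s^3),\qquad W(x+h)=W(x)+J(x)h+O(s^2/N).\tag{2}$$
For binary $y$ we have $N^2|y|_4^4=N^2+2E(y)$. So flipping a set $U$ of bits changes $E$ by
$$4N\Big(\sum_{i\in U}\big(2-y_iW(y)_i\big)+\sum_{i,j\in U}y_iy_j\,(J(y)-2\,\mathrm{Id})(i,j)\Big)+O(|U|^3).\tag{3}$$

### 2.1 Stable Blocks

The sequence will consist of blocks of a fixed size $m$, each having many stable states. Let $\Omega$ be a finite group of exponent two, and let $u:\Omega\to\{-1,1\}^m$ have mean zero. Write $u(\omega)=\sum_\chi\chi(\omega)u_\chi$, summing over the characters with $u_\chi\neq0$. For a nonzero $v\in\mathbb R^m$ put $v^\sharp_a=\|v\|_2^{-2}\sum_{j+k-l=a}v_jv_kv_l$. Define
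$$\Psi(\omega)=\lambda\sum_\chi\chi(\omega)u_\chi^\sharp,\qquad t_k=\frac1m\sum_a\mathbf E_\omega\, u_au_{a+k},\qquad T=(t_{a-a'})_{0\le a,a'<m}.$$
On a block with pattern $u(\omega)$ and actual state $x$, we shall make $W$ close to $\Psi(\omega)+2T(x-u(\omega))$.

**Proposition 1.** *Let $\gamma=\frac12\min(\lambda-1,2-\lambda)$. For every $\tau>0$ there are $m,\Omega,u$, a number $\kappa>0$ and sets $\mathcal S(\omega)\subseteq\{-1,1\}^m$ such that for all $\omega$ and $0\le a<m$:*

*(a) $|\Psi(\omega)_a-\lambda u(\omega)_a|\le\tau$, and $|t_k|\le\tau$ for $k\neq0$;*

*(b) $2-x_a\big(\Psi(\omega)+2T(x-u(\omega))\big)_a\ge\gamma$ for all $x\in\mathcal S(\omega)$;*

*(c) the convex hull of $\mathcal S(\omega)$ contains $(1-\delta)u(\omega)+[-\kappa\delta,\kappa\delta]^m$ for $0<\delta\le\kappa$.*

**Proof.** We may take $\tau$ to be a small power of $1/2$ and prove (a) with $O(\tau)$. Let $p$ be a power of two, large in terms of $\tau$, and let $m=p(p+1)$. Call the residue classes of $\{0,\dots,m-1\}$ modulo $p$ and modulo $p+1$ *lines*. Two lines of different kinds meet in exactly one point.

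Let $P(a,a')$ be the number of lines through both $a$ and $a'$, divided by $p$. Entrywise, $(\mathrm{Id}-P)^2=\mathrm{Id}-P+O(p^{-2})$. Put $d_a=e_a-Pe_a$, where $e_a$ is a unit vector. After a shift by $a$, the vector $d_a-e_a$ is dominated by the sequence $(1_{p\mid k}+1_{p+1\mid k})/p$, $|k|<m$. This sequence has $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(p^{-1/2})$. By Young's inequality, all the shifted vectors $d_a^\sharp-d_a$ are dominated by one sequence of $\ell^2$ norm $O(p^{-1/2})$. Hence $\sum_a(d_a^\sharp-d_a)_{a'}^2=O(1/p)$ for every $a'$.

Let $\mathbb F$ be the field with $2p^2/\tau$ elements and $\Omega=\mathbb F^4$. Fix a nontrivial additive character $\chi_0$, distinct elements $f_a\in\mathbb F$, and a bijection $\iota$ from $\mathbb F$ to the multiples of $1/|\mathbb F|$ in $[0,1)$. Choose signs $\sigma_a$ and elements $\rho_a\in\mathbb F$ independently and uniformly, and set
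$$s_a=\sigma_a\chi_0(\omega_1+f_a\omega_2),\qquad \mu=(1-\tau)(s-Ps),\qquad u_a=1\iff\iota(\rho_a+\omega_3+f_a\omega_4)<\frac{1+\mu_a}2 .$$
For fixed $\omega$ the $s_a$ are independent signs. By Hoeffding's inequality, the bounds
$$\|Ps\|_\infty\le\tau,\qquad\Big\|\sum_as_a(d_a^\sharp-d_a)\Big\|_\infty\le\tau,\qquad\Big|\frac1p\sum_{a'\in\ell}\Big(1-\frac{|a-a'|}m\Big)s_{a'}\Big|\le\tau\tag{4}$$
hold for all lines $\ell$ and all $a\in\ell$, except with probability exponentially small in $p$. Given the first bound, the events $u_a\ne s_a$ are independent and have probability at most $\tau$. So with a similar exception, $u$ and $s$ differ in at most $2\tau p$ places on each line. Since $|\Omega|$ is polynomial in $p$, we can fix $\sigma_a,\rho_a$ so that all this holds for every $\omega$.

Now $(1+\mu_a)/2$ is a multiple of $1/|\mathbb F|$ in $[0,1]$. Thus $z_a=u_a-\mu_a$ is a function of $\omega_1,\omega_2$ and $\omega_3+f_a\omega_4$, with mean zero in the last argument. The $2m$ functions $s_a,z_a$ therefore have mean zero and disjoint Fourier supports. From $u=(1-\tau)\sum s_ad_a+\sum z_ae_a$ we get
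$$\Psi-\lambda u=\lambda(1-\tau)\sum_as_a(d_a^\sharp-d_a),\qquad T(a,a')=-(1-\tau)^2\Big(1-\frac{|a-a'|}m\Big)P(a,a')+O(p^{-2})\quad(a\ne a').$$
This proves (a).

Let $\mathcal S(\omega)$ consist of $u=u(\omega)$ and the vectors obtained by overwriting one line, or two crossing lines, with a single constant $\pm1$. Since $t_0=1$, the left side of (b) equals
$$(2-\lambda)x_au_a+2x_a\big((\mathrm{Id}-T)(x-u)\big)_a+O(\tau).$$
If $a$ is not overwritten, the middle term is $O(1/p)$, and the total is $2-\lambda+O(\tau)$. Otherwise, by (4), each overwritten line through $a$ contributes
$$2\int_0^1(1-|a/m-t|)\,dt+O(\tau)\ge1-O(\tau)$$
to the middle term, and the total is at least $\lambda-1-O(\tau)$. This proves (b).

Overwrite the two lines through $a$ with $-u_a$, first separately and then together. Comparing the three results with $u$ shows that $e_a$ is a direction of the affine hull of $\mathcal S(\omega)$. So the convex hull has full dimension, and the average of all the listed states is an interior point. Both constants occur equally often and every position is overwritten equally often, so this average is $(1-t)u$ with $t>0$. Convex combinations with $u$ give (c). □

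From now on $C$ and the constants in $O(\cdot)$ may depend on the objects in Prop.1.

### 2.2 The Initial Sequence

Put $\pi_\chi=\|u_\chi\|_2^2/m$, so that $\sum\pi_\chi=1$. We need a sequence in $\Omega$ along which the characters have flat and disjoint spectra. The method of the next proof is borrowed from the approach to flat polynomials in [8], and no originality is claimed for it. It samples an almost binary trigonometric polynomial along quadratic phases and packs the resulting frequency bands by a hypergraph matching. We give the details because a simultaneous version is required.

We use Kahn's theorem [11]. For every $D$ and $\epsilon>0$ there is $\epsilon'>0$ with the following property. If a hypergraph with edges of size at most $D$ has a fractional matching of total weight $w$, in which the edges through any two vertices weigh at most $\epsilon'$, then it has a matching of size at least $(1-\epsilon)w$.

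**Proposition 2.** *For every $\eta>0$ and all large $n$ there are $\omega_0,\dots,\omega_{n-1}\in\Omega$ such that the functions $v_\chi(\theta)=n^{-1/2}\sum_b\chi(\omega_b)e(b\theta)$ satisfy*
$$\|v_\chi\|_6\le C,\qquad\|v_\chi v_{\chi'}\|_3\le\eta\ \ (\chi\ne\chi'),\qquad\big\|(|v_\chi|^2-\lambda/\pi_\chi)v_\chi\big\|_2\le\eta,$$
*and all Fourier coefficients of $|v_\chi|^2-1$ and of $v_\chi^2$ have modulus at most $\eta$.*

**Proof.** Below, "close" means as close as we wish when the parameters are chosen in the order of their appearance.

*An almost binary polynomial.* Let $G_0=0$ and $G_l=G_{l-1}+\frac12(1-G_{l-1}^2)\cos2\pi x_l$. Then $|G_l|\le1$, and
$$\int G_l^2=\int G_{l-1}^2+\tfrac18\int(1-G_{l-1}^2)^2,$$
so $\int G_l^2\to1$. Every frequency of $G_l$ has last nonzero coordinate $\pm1$.

Identify $\Omega$ with a power of $\{-1,1\}$, and take a copy of $G_l$, with $l$ large and in separate variables, for each coordinate. Let $G_\chi$ be the product of the copies for the coordinates occurring in $\chi$. At every point, the numbers $G_\chi$ are the means of the characters under a probability distribution on $\Omega$. The $G_\chi$ have disjoint sets of frequencies, and two frequencies are parallel only if they agree up to sign. Let $\mathcal A$ contain one frequency from each pair $\pm\alpha$, and put $D=|\mathcal A|$.

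*Volumes.* For $\alpha\in\mathcal A$ take a vector orthogonal to $\alpha$ and to no other member of $\mathcal A$. Add $\epsilon c_\alpha v$ to it, where $v$ is orthogonal to no member, and call the resulting vectors $\beta_1,\dots,\beta_D$. Then $V_\alpha=\prod_l|\alpha\cdot\beta_l|$ equals $\epsilon c_\alpha(1+O(\epsilon))$ times a fixed positive number. So the ratios of the $V_\alpha$ can approximate any positive ratios. After rational approximation and scaling, the $\beta_l$ are integer vectors.

Hence we can choose numbers $\rho_\alpha=\rho_{-\alpha}$, exactly proportional to $V_\alpha$, such that $|\hat G_\chi(\alpha)|^2/\rho_\alpha$ is close to $\lambda/\pi_\chi$ for every frequency $\alpha$ of $G_\chi$. Their sum over $\pm\mathcal A$ is close to $1/\lambda<1$.

*Packing.* Let $M$ be a common multiple of all $|\alpha\cdot\beta_l|$, and let $q$ be a large prime. Cut the torus $\mathbb T^D$ into $q^D$ equal cubes. Independently for each pair of distinct opposite cubes, colour them $(\alpha,-\alpha)$ with probability $\rho_\alpha$ for $\alpha\in\pm\mathcal A$, and otherwise leave them blank. An *$\alpha$-tile* is a box of the grid with steps $|\alpha\cdot\beta_l|/(Mq)$. Every cube is a union of $\alpha$-tiles.

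A *choice* is a tuple of vectors $\theta_l=(Mz_l+j_l\beta_l)/(Mq)$, $1\le l\le D$, where $z_l$ is an integer vector modulo $q$ and $0\le j_l<M$. It determines the $\alpha$-tiles
$$B_\alpha=\Big\{\Big(-\alpha\cdot\theta_l-y_l\frac{\alpha\cdot\beta_l}{Mq}\Big)_{l\le D}:\ y\in[0,1]^D\Big\}.$$
Call the choice *proper* if each $B_\alpha$ lies in a cube of colour $\alpha$.

For a random choice, $B_\alpha$ is a uniform $\alpha$-tile. For $\alpha'\ne\pm\alpha$ the cube containing $B_{\alpha'}$ is uniform even given $B_\alpha$, because $\alpha$ and $\alpha'$ are independent modulo $q$. So two independent choices through a random $\alpha$-tile use, with probability $1-o(1)$, cubes that are all distinct up to sign apart from the common one. By Chebyshev's inequality, for almost all colourings and almost all $\alpha$-tiles of colour $\alpha$, the proper choices form a fraction $(1+o(1))\prod_{\alpha'\in\mathcal A\setminus\{\alpha\}}\rho_{\alpha'}$ of the choices through the tile.

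Form the hypergraph whose vertices are the $\alpha$-tiles of colour $\alpha\in\mathcal A$ and whose edges are the proper choices. Since $V_\alpha/\rho_\alpha$ is constant, almost all degrees are $(1+o(1))\Delta$ for one number $\Delta$. All degrees are $O(\Delta)$, and two vertices share $O(\Delta/q)$ edges. Discard the edges through exceptional vertices and give the others weight $(1-o(1))/\Delta$. Kahn's theorem yields choices $\theta^0,\dots,\theta^{H-1}$ whose tiles, over all $\alpha\in\pm\mathcal A$, have disjoint interiors and cover almost all of the coloured cubes. In particular $HV_\alpha/(Mq)^D=\rho_\alpha+o(1)$.

Let $\mathcal E_\chi$ be the union of the cubes coloured by frequencies of $G_\chi$. Its measure is close to $\pi_\chi/\lambda$. By Hoeffding's inequality and a union bound over the frequencies modulo $q$, we may assume that all other Fourier coefficients of its indicator are $o(1)$.

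*Sampling.* Let $\phi$ be smooth, supported in $(0,1)$, with $0\le\phi\le1$ and $\int\phi$ close to 1. Put $L=\lfloor(n/H)^{1/D}\rfloor$. For $b=\sum_lb_lL^{l-1}+hL^D$ with $0\le b_l<L$ and $0\le h<H$, set
$$\bar\chi(b)=\prod_l\phi(b_l/L)\cdot G_\chi\Big(\sum_l\Big(b_l\theta^h_l+\frac{b_l^2\beta_l}{2MqL}\Big)\Big).$$
Set $\bar\chi(b)=0$ for the remaining $o(n)$ values of $b$, and let $\bar v_\chi=n^{-1/2}\sum_b\bar\chi(b)e(b\theta)$.

For fixed $0<|\beta|<1$, Poisson summation and stationary phase give, uniformly in $t$,
$$\Big|\sum_b\phi(b/L)\,e\Big(bt+\frac{\beta b^2}{2L}\Big)\Big|=\sqrt{\frac L{|\beta|}}\Big(\sum_{k\in\mathbb Z}\phi\Big(\frac{k-t}\beta\Big)+o(1)\Big).$$
The term of $\bar v_\chi$ belonging to a pair $(h,\alpha)$ is a multiple of a product of $D$ such sums. Up to $o(1)$, its modulus is a bump function on the corresponding tile, evaluated at $t(\theta)=(\theta,L\theta,\dots,L^{D-1}\theta)$. The squared height of the bump is $|\hat G_\chi(\alpha)|^2(Mq)^D/(HV_\alpha)$, which is close to $\lambda/\pi_\chi$.

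Thus $|\bar v_\chi(\theta)|=f_\chi(t(\theta))+o(1)$, where the $f_\chi$ are fixed smooth functions with disjoint supports, close in $L^6$ to $(\lambda/\pi_\chi)^{1/2}1_{\mathcal E_\chi}$. As $L\to\infty$, the point $t(\theta)$ becomes equidistributed, and distinct bounded frequencies on $\mathbb T^D$ give distinct frequencies in $\theta$. This proves all the assertions for $\bar v_\chi$ except the one about its square.

In $\bar v_\chi^2$ the products of different terms are uniformly $o(1)$. The square of one of the quadratic sums has coefficients $O(\sqrt L)$, by van der Corput's estimate. An integer has at most $2^D$ representations $\sum k_lL^{l-1}$ with $0\le k_l<2L$. So the coefficients of $\bar v_\chi^2$ are $o(1)$.

Finally choose the $\omega_b$ independently with $\mathbf E\chi(\omega_b)=\bar\chi(b)$. The average variance $1-\|\bar v_\chi\|_2^2$ is close to zero. By Rosenthal's inequality, all the norms $\|v_\chi-\bar v_\chi\|_6$ are close to zero with probability at least $9/10$. □

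Let $n=\lfloor N/m\rfloor$. For $0\le b<n$, *block* $b$ consists of the sites $b+an$ with $0\le a<m$. Put
$$X_{b+an}=u(\omega_b)_a,\qquad\Psi_{b+an}=\Psi(\omega_b)_a,\qquad\mathcal S_b=\mathcal S(\omega_b).$$
On the fewer than $m$ *extra* sites of $I$ put $X_i=1$ and $\Psi_i=-4m$. Let $J^0$ be the kernel whose only nonzero entries are $A_{kn}=2t_k$. It acts as $2T$ on each block and does not connect different blocks.

**Corollary 1.** *For large $N$ we have $|X|_6\le C$, $|1_I(W(X)-\Psi)|_2\le C\eta$ and $\|J(X)-J^0\|_\infty\le C\eta$.*

**Proof.** By (1) the extra sites contribute $o(1)$. Without them, $\hat X(\theta)=\sum_\chi v_\chi(\theta)D_\chi(n\theta)$, where $D_\chi(t)=m^{-1/2}\sum_a(u_\chi)_ae(at)$. By Prop.2, up to $O(\eta)$ in $L^2$,
$$|\hat X|^2\hat X=\sum_\chi\frac\lambda{\pi_\chi}v_\chi|D_\chi|^2D_\chi,\qquad|\hat X|^2=\sum_\chi|v_\chi|^2|D_\chi|^2,\qquad\hat X^2=\sum_\chi v_\chi^2D_\chi^2 .$$
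The first sum is the transform of a bounded sequence equal to $\Psi$ on the blocks. For the other two use the last assertion of Prop.2 and the identity $\sum_\chi|D_\chi(t)|^2=\sum_kt_ke(kt)$. □

### 2.3 Two Random Perturbations

In this subsection $Z\in[-1,1]^I$ satisfies $|Z|_6\le C$, and identities involving $W$ are meant on $I$. The first perturbation is rounding. Its effect is uniformly small apart from a very small residual.

**Proposition 3.** *Let $N^{-1/100}\le\delta<1$. Let $\xi$ be a sum of independent mean-zero vectors on disjoint groups of at most $m$ sites, with $Z+\xi\in[-1,1]^I$ and $v=\mathbf E|\xi|_2^2\le\delta^{1/2}$. Let $G$ be a kernel such that*
$$\sum_jG(i,j)^2\,\mathbf E\xi_j^2\le\delta^{1/10},\qquad|G(i,j)\xi_j|\le\delta^{1/20}\qquad(i,j\in I).$$
*Then with probability $1-O(\delta^{1/10})$ we have $|\xi|_6\le\delta^{1/5}$, every entry of $J(Z+\xi)$ is within $N^{-1/3}$ of its mean, and*
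$$W(Z+\xi)-W(Z)=(J(Z)-G)\xi+f+R,\qquad\|f\|_\infty\le\delta^{1/40},\quad|R|_2\le\delta^{4000}.$$

**Proof.** Rosenthal's inequality gives $\mathbf E|\xi|_6^6\le C(v^3+N^{-2})$, which implies the first claim. Let $Z^b$ be $Z$ plus the vectors of the groups preceding group $b$. One group changes an entry of $J$ by $O(1/N)$. By the bounded differences inequality, the entries of $J(Z^b)$ and $J(Z+\xi)$ are subgaussian about their means on the scale $N^{-1/2}$. This gives the second claim.

Let $Y=W(Z+\xi)-W(Z)-(J(Z)-G)\xi$. Adding the groups one at a time gives
$$Y_i=\sum_b\sum_{j\in\text{group }b}\big(G+J(Z^b)-J(Z)\big)(i,j)\,\xi_j+O(|\xi|_2^2).$$
Fix $q\ge4$. The last term has $L^q$ norm $O_q(v+N^{-1/2})$. The differences $\mathbf EJ(Z^b)-J(Z)$ come from covariances within groups, so they are all dominated by one kernel of $\ell^1$ norm $O(v)$. They contribute $O(v)$.

Two martingales remain, with coefficients $G$ and $J(Z^b)-\mathbf EJ(Z^b)$. Burkholder's inequality [12] bounds the $L^q$ norm of a martingale by a constant times those of its conditional square function and its largest increment. It gives $O_q(\delta^{1/20})$ for the first martingale and $O_q(v^{1/2}+N^{1/q-1/2})$ for the second. Hence $\mathbf E|Y_i|^q=O_q(\delta^{q/20})$. Let $f$ be $Y$ clipped at $\pm\delta^{1/40}$ and put $R=Y-f$. Then $\mathbf E|R|_2^2=O_q(\delta^{q/40})$, and a large $q$ finishes the proof. □

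The second perturbation cancels most of a given residual, even if only a sparse set of sites may be changed.

**Proposition 4.** *Let $w:I\to[0,2]$, and suppose that $\tilde w(\theta)=\sum_jw_je(j\theta)$ has $L^1$ norm at most $C$. Suppose that*
$$V_i=N^{-2}\sum_{j+k-l=i}w_jw_kw_l\ge V>0\qquad(i\in I).$$
*Let $N^{-1/10}\le\epsilon<1$, and let $R\in\mathbb R^I$ satisfy $|R|_2\le V\epsilon^{10}$. Then a random construction gives, with probability $1-O(\epsilon)$, a vector $\zeta$ with $|\zeta_j|\le\epsilon w_j$, $|\zeta|_6\le\epsilon$ and*
$$W(Z+\zeta)-W(Z)=-R+f+R',\qquad\|f\|_\infty\le C\sqrt\epsilon,\quad|R'|_2\le C\epsilon^{11}.$$

**Proof.** We add rare waves whose third moments produce $-R$. Their amplitudes are large, so that their second moments do little harm.

Let $M=2N+1$ and $\langle a\rangle=N^{-1}\sum_{|\ell|\le N}a_\ell$. The *coefficients* $a_\ell$ of an $M$-periodic sequence are defined by the expansion $N^{-1/2}\sum_{|\ell|\le N}a_\ell e(\ell j/M)$. Put
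$$\mathcal Ka(\theta)=\big\langle|\tilde w(\theta+\ell/M)|\,a_\ell\big\rangle,\qquad(\mathcal K^*\varphi)_\ell=\int|\tilde w(\theta+\ell/M)|\,\varphi(\theta)\,d\theta .$$
We have $\mathcal K^*1\le C$. Also $\mathcal K1\le3(\|\tilde w\|_1+\|\tilde w'\|_1/M)\le C$, by Bernstein's inequality. So both operators are bounded on every $L^p$. If a sequence has coefficients $a_\ell$, its product with $w$ has transform bounded by $\mathcal K|a|$.

Let $\rho$ be $M$-periodic, equal to $-R_i/V_i$ on $I$ and to zero on the rest of a period. Its coefficients satisfy $\langle|c|^2\rangle\le\epsilon^{20}$. Define
$$h_\ell=\epsilon^{-1}\big(1+(\mathcal K^*|\hat Z|^2)_\ell^{1/2}+|c_\ell|^{1/3}\big),\qquad\Gamma=|\hat Z|+3\mathcal Kh,\qquad L_\ell=6N^{-1/2}(\mathcal K^*\Gamma^2)_\ell .$$
Then $\langle h^6\rangle+\|\Gamma\|_6^6\le C\epsilon^{-6}$, and Hölder's inequality gives $\sum(L_\ell h_\ell)^2\le C\epsilon^{-6}$. Replace $c_\ell$ by zero if $\ell=0$ or $L_\ell h_\ell>\epsilon$. This affects $O(\epsilon^{-8})$ coefficients, so it changes $\rho$ uniformly by $O(\epsilon^2)$.

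There is a complex random variable $z$ with $|z|\le3$, $\mathbf Ez=\mathbf Ez^3=0$ and $\mathbf E|z|^2z=1$. Indeed, take with equal probabilities $2e^{it}$, where $t$ has density proportional to $1+\frac12\cos t$, and $e^{it}$, where $t$ has density proportional to $1-\cos t$. Then multiply by $(4/3)^{1/3}$.

Independently for $\ell>0$, let $x_\ell$ be a copy of $h_\ell zc_\ell/|c_\ell|$ with probability $|c_\ell|/h_\ell^3$, and zero otherwise. Put $x_0=0$ and $x_{-\ell}=\bar x_\ell$. Then
$$\mathbf E|x_\ell|^2x_\ell=c_\ell,\qquad\mathbf E|x_\ell|^2\le9|c_\ell|/h_\ell .$$
Let $s$ be the real sequence with coefficients $x_\ell$, and put $\zeta^0=ws$. We have $\mathbf E|\zeta^0|_6^6\le C\langle|c|h^3\rangle\le C\epsilon^7$.

*The mean.* The terms of $W(Z+\zeta^0)$ that are linear in $\zeta^0$ have mean zero. Since $|\tilde w|\le2N$, the mean of the quadratic terms has transform at most $3|\hat Z|\,\mathbf E|\hat\zeta^0|^2\le C|\hat Z|\,\mathcal K(|c|/h)$ in modulus. By Cauchy–Schwarz, its squared $L^2$ norm is at most
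$$C\big\langle|c|^2h^{-2}\,\mathcal K^*|\hat Z|^2\big\rangle\le C\epsilon^{22}.$$
For the cubic term we have
$$N\,\mathbf Es_js_ks_l=\rho_{j+k-l}+\rho_{j-k+l}+\rho_{k+l-j}.$$
When $j+k-l=i$, the last two indices are $2j-i$ and $2k-i$. On summing over $j$ and $k$, these terms are bounded by a multiple of the root mean square of $\rho$, which is at most $\epsilon^{10}$. Thus $\mathbf EW(\zeta^0)_i=V_i\rho_i+O(\epsilon^{10})=-R_i+O(\epsilon^2)$.

*The fluctuation.* The transform of $Z+\zeta^0$ is always bounded by $\Gamma$. So replacing $x_{\pm\ell}$ by zero changes $W(Z+\zeta^0)_i$ by at most $L_\ell|x_\ell|$. The martingale obtained by revealing the $x_\ell$ has increments $O(\epsilon)$, and the sum of its conditional variances is at most
$$C\big\langle(\mathcal K^*\Gamma^2)^2|c|^{2/3}\big\rangle\le C\epsilon^{-4}\epsilon^{20/3}\le C\epsilon^2 .$$
By Freedman's inequality [13], a deviation larger than $t\ge\epsilon$ has probability at most $2e^{-t/(C\epsilon)}$. Hence, with probability $1-O(\epsilon)$, the part of the fluctuation exceeding $\sqrt\epsilon$ has norm $|\cdot|_2\le\epsilon^{11}$.

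*Truncation.* It remains to make the perturbation uniformly small. Let $\Phi(s)$ be the minimum of $\langle|a|^6\rangle$, where $a$ denotes the coefficients of $s-s'$ and $s'$ ranges over real periodic sequences with $\|s'\|_\infty\le\epsilon$. The function $\Phi$ is convex. By symmetrization and Jensen's inequality, $\mathbf E\Phi(s)\le\mathbf E\Phi(Y)$, where $Y$ has coefficients $\sqrt{2\pi}\,\gamma_{|\ell|}x_\ell$ and the $\gamma_\ell$ are independent standard normal variables.

Condition on $x$. Let $a_\ell$ now be the coefficients of $\mathrm{sgn}(Y_j)(|Y_j|-\epsilon)_+$. They are odd Lipschitz functions of $(\gamma_\ell)$, so the Gaussian Poincaré inequality [14] gives $\mathbf E|a_\ell|^6\le C\,\mathbf E\|\nabla a_\ell\|^6$. Put $b_\ell=M^{-1}\sum_j1_{|Y_j|>\epsilon}\,e(-\ell j/M)$, summing over a period. Differentiation gives $\|\nabla a_\ell\|^2\le C(|b|^2*|x|^2)_\ell$, with cyclic convolution. Moreover $\sum|b_\ell|^2$ is the fraction of $j$ with $|Y_j|>\epsilon$, and each $Y_j$ has variance $O(\langle|x|^2\rangle)$. Young's inequality therefore yields, for every $q$,
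$$\mathbf E\Phi(s)\le C_q\,\epsilon^{-6}\,\mathbf E\big(\langle|x|^2\rangle/\epsilon^2\big)^q .$$
Here $\langle|x|^2\rangle$ has mean $O(\epsilon^{10})$ and is a sum of independent nonnegative terms of size $O(\epsilon^{-2}N^{-2/3})=O(\epsilon^3)$. So its $q$-th moment is $O_q(\epsilon^{3q})$.

Taking $q=80$, we obtain with probability $1-O(\epsilon)$ a sequence $s'$ with $\|s'\|_\infty\le\epsilon$ and $|w(s-s')|_6\le C\epsilon^{12}$. Put $\zeta=ws'$. By (1), passing from $\zeta^0$ to $\zeta$ adds $O(\epsilon^{12})$ to $|R'|_2$. □

### 2.4 The Iteration

**Proposition 5.** *If $\delta_0$ is small, $\eta$ is small in terms of $\delta_0$, and $N$ is large, then there is $y\in\{-1,1\}^I$, equal to 1 on the extra sites and with each block $b$ in $\mathcal S_b$, such that*
$$|y-X|_6\le C\delta_0^{1/5},\qquad\big|\big(W(y)-\Psi-J^0(y-X)\big)_i\big|\le C\delta_0^{1/40}\quad(i\in I).\tag{5}$$

**Proof.** Put $\delta_{k+1}=\delta_k^{21/20}$, and let $K$ be the first index with $\delta_K<N^{-1/3000}$. For $1\le l\le K$ we shall choose affine maps $\psi_l,\psi'_l:\mathbb Z\to\mathbb R/\mathbb Z$. With $\|\cdot\|$ the distance to the nearest integer, the *active* blocks at stage $k$ are
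$$\Lambda_k=\{b:\|\psi_l(b)\|\le\delta_l\text{ for }1\le l\le k\}\cup\{b:\|\psi'_l(b)\|\le\delta_l\text{ for }1\le l\le k\}.$$
Thus $\Lambda_0$ contains all blocks. We put $\Lambda_{K+1}=\emptyset$.

Cut $[0,n)$ into 20 equal intervals, and for each $l$ cut the circle into $\lceil10/\delta_l\rceil$ equal arcs. A *$k$-cell* is the set of $b$ in a given interval for which all $\psi_l(b),\psi'_l(b)$ with $l\le k$ lie in given arcs.

Stage $k$ starts with a vector $Z_k$ and a residual $R_k$ satisfying these conditions.

- Each inactive block of $Z_k$ lies in $\mathcal S_b$. On active blocks $Z_k$ is uniformly within $\delta_0^2$ of $(1-\delta_0)X$.
- Every $k$-cell has at least $\delta_k^{50}n$ elements, and $|\Lambda_k|\le\delta_k^{1/2}n$ if $k\ge1$.
- $|R_k|_2\le\frac12\delta_k^{3101}$ and $|Z_k|_6\le|X|_6+1$.

Let $Z_0$ be $(1-\delta_0)X$ on the blocks and 1 on the extra sites, and put $R_0=W(Z_0)-(1-\delta_0)^3\Psi$ on $I$. The conditions hold by Corollary 1. Each stage has three steps, the first two being omitted for $k=K$. Write $\delta=\delta_k$.

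*Step A: correction.* Define $w$, supported on the active blocks, by
$$w_{b+an}=\Big(1-\Big|\frac{2b}n-1\Big|\Big)\Big[\prod_{l=1}^k\Big(1-\frac{\|\psi_l(b)\|}{\delta_l}\Big)_++\prod_{l=1}^k\Big(1-\frac{\|\psi'_l(b)\|}{\delta_l}\Big)_+\Big].$$
Each triangular factor is a superposition of characters of total mass one, so $\|\tilde w\|_1\le2m$.

To bound $V_i$, write $i=b_0+an$ with $0\le a<m$ and $0\le b_0<n+m$. Take $b_1$ from a cell where each $\psi'_l$ is in the arc of 0 and each $\psi_l$ is in the arc of $\psi_l(b_0)$. Take $b_3$ from a cell where each $\psi_l$ is in the arc of 0. For $b_1/n$ and $b_3/n$ use the intervals $[0.3,0.35)$ and $[0.55,0.6)$ if $b_0<n/2$, and interchange them otherwise. Then $b_2=b_0-b_1+b_3$ lies in $[0.2n,0.9n]$, and $\|\psi_l(b_2)\|\le\delta_l/5$ because $\psi_l$ is affine. Hence $V_i\ge2^{-k}\delta^{100}/C\ge\delta^{101}$.

Apply Prop.4 to $Z_k$ and $R_k$ with $\epsilon=\delta^{300}$, and put $Z'_k=Z_k+\zeta$. The new residual has norm $O(\delta^{3300})$. For $k=K$ put $Z'_K=Z_K$ and keep the residual $R_K$.

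*Step B: selection.* Define kernels recursively by
$$J(Z'_k)=J^0+H_0+\dots+H_{k-1}+G_k,\qquad G_k=H_k+L_k,$$
where $H_k$ consists of the entries of $G_k$ of modulus above $\delta^{1/6}$. Since $\|G_0\|_\infty=O(\delta_0)$, we have $H_0=0$. For $k\ge1$, the $L^6$ bounds on the perturbations and (1) give
$$\|G_k-L_{k-1}\|_2\le C\delta_{k-1}^{1/5}.\tag{6}$$
Therefore $\|G_k\|_2\le C$ and $\|H_k\|_\infty\le2\delta_{k-1}^{1/6}$.

For $|t|<2n$, call $t$ *heavy* if it is congruent modulo $n$ to the index of a nonzero entry of $H_k$. Let $\mu(t)$ be the sum of squares of the entries of $L_k$ with index congruent to $t$. There are $O(\delta^{-1/3})$ heavy integers, $\mu(t)=O(\delta^{1/3})$, and $\sum\mu(t)=O(1)$.

Choose the slopes and constant terms of $\psi_{k+1},\psi'_{k+1}$ independently and uniformly. Their values at different points are pairwise independent, so Markov's and Chebyshev's inequalities give the conditions on $|\Lambda_{k+1}|$ and on the cells. For either slope $\theta$, call $t,t'$ *colliding* if $\|\theta(t-t')\|\le2\delta$. Distinct integers collide with probability $4\delta$. So with probability $1-O(\delta^{1/12})$ no two distinct heavy integers collide, and the sum of $\mu(t)\mu(t')$ over all colliding pairs is at most $\delta^{1/4}$.

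A site $i\equiv b_0\pmod n$, with $0\le b_0<n$, is joined to block $b$ only through entries with index congruent to $b_0-b$ or $b_0+b$. If $b$ and $b'$ belong to the same one of the two sets forming $\Lambda_{k+1}$, the corresponding integers collide. Hence for every $i\in I$,
$$H_k(i,\cdot)\text{ is nonzero on at most four blocks of }\Lambda_{k+1},\qquad\sum_{j\text{ in }\Lambda_{k+1}}L_k(i,j)^2\le C\delta_k^{1/8}.\tag{7}$$

*Step C: rounding.* Independently replace each block $b\in\Lambda_k\setminus\Lambda_{k+1}$ by a random element of $\mathcal S_b$ with the same mean. This is possible by Prop.1(c). Call the result $Z_{k+1}=Z'_k+\xi_k$.

Prop.3 applies with $G=G_k$. For $k=0$ this follows from $\mathbf E\xi_{0,j}^2\le3\delta_0$ and the bounds on $G_0$. For $k\ge1$ it follows from (6) and from (7) for the preceding stage. Let $R_{k+1}$ be the sum of the residuals left by Steps A and C.

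For $k<K$ the conditions are preserved, since $3300>3101\cdot21/20$ and the perturbations are summable. For all $k\le K$,
$$W(Z_{k+1})-R_{k+1}=W(Z_k)-R_k+(J^0+H_0+\dots+H_{k-1})\xi_k+O(\delta_k^{1/40})\tag{8}$$
uniformly on $I$.

Put $y=Z_{K+1}$. The first bound in (5) is immediate. Since $|R_{K+1}|_2\le1/N$, we have $\|R_{K+1}\|_\infty\le N^{-1/2}$. Each block is rounded only once, so (7) gives
$$\Big\|H_l\sum_{k>l}\xi_k\Big\|_\infty\le C\|H_l\|_\infty .\tag{9}$$
Finally $\sum\xi_k=y-X+O(\delta_0)$ uniformly. Summing (8) proves the second bound. □

### 2.5 Inserting the Given Landscape

**Proof of Theorem 1.** Take $\tau$ in Prop.1 small in terms of $F,\varepsilon,r$, and run the iteration with two modifications.

Let $k_1$ be the first index with $\delta_{k_1}\le N^{-1/10^4}$. Put $k_0=k_1-200$, $\delta=\delta_{k_0}$ and $\beta=\delta^{100}$. Since $17000<(21/20)^{200}<18000$,
$$N^{c_0}\le\delta^{-1/50},\qquad N^{-1/5}\le\delta_{k_1}^{1/40}\le\beta^2 .$$

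*The free bits.* At the start of stage $k_0$, choose a set $S$ of $d$ random sites in $[0,N/2)$, and index the variables of $g$ by $S$. Let $\mathcal B$ be the set of indices of entries of $J(Z_{k_0})$ with modulus above $N^{-1/5}$. Then $|\mathcal B|=O(N^{2/5})$.

With probability $1-o(1)$, the differences of distinct members of $S$ are all distinct, are not multiples of $n$, and avoid $\mathcal B\cup(\mathcal B-\mathcal B)$, while their sums avoid $\mathcal B$. In that case $J(Z_{k_0})(i,j)=O(N^{-1/5})$ for distinct $i,j\in S$. Also, for every $i\in I$, the same bound holds for all but at most two $j\in S$.

*The quadratic coefficients.* Let $\ell=j-i$, where $i<j$ are in $S$. There are at least $\delta^{50}n$ sites $b\in[0,n)$ such that both $b$ and $b+\ell$ lie in active blocks. Indeed, on the first or the last of the 20 intervals, the block number of $b+\ell$ is $b$ plus a constant. In that interval take a cell on which every $\psi_l(b)$ is near 0 and every $\psi'_l$ is near 0 at the shifted block number.

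Greedily select $n'=\lfloor\delta^{51}n\rfloor$ such pairs $\{b,b+\ell\}$ for each $\ell$, all disjoint. After Step A of stage $k_0$, add to each pair, with an independent random sign, the vector
$$\pm\sqrt{\frac{\beta|g_{ij}|N}{2n'}}\ \big(1,\ \mathrm{sgn}\,g_{ij}\big),$$
and include the result in $Z'_{k_0}$. The amplitudes are at most $\delta^{24}$. So Prop.3 applies with $G$ equal to the whole current kernel $J$. We add its residual to $R_{k_0+1}$, and all the estimates of the iteration remain valid.

In the mean, this perturbation adds $\beta g_{ij}$ to the entries $A_{\pm(j-i)}$ and changes each entry of $B$ by $O(d^2/N)$. The later roundings do not change the means of these entries of $A$, because $n\nmid j-i$, and they change the means in $B$ by $O(1/N)$. Only $O(1)$ stages remain, and all fluctuations are at most $N^{-1/3}$. By (1), the corrections from stage $k_0$ onwards change the entries by $O(\delta^{300})$. Hence the final sequence satisfies
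$$J(y)(i,j)=\beta g_{ij}+O(\beta^2)\qquad(i<j\text{ in }S).\tag{10}$$

*The linear coefficients.* When selecting $\Lambda_{k_1}$, require also that it avoid the blocks meeting $S$, and the blocks on which $H_l(i,\cdot)\ne0$ for some $i\in S$ and $l<k_1$. There are $O(d\,\delta_{k_1}^{-1/3})$ such blocks, and each is selected with probability at most $4\delta_{k_1}$. So the requirement holds with probability $1-o(1)$. In particular the bits $y_j$, $j\in S$, are known at the start of stage $k_1$.

At that point redefine $R_{k_1}$ on $S$ so that
$$\big(W(Z_{k_1})-R_{k_1}\big)_i=\beta g_i+\sum_{j\in S}J(Z_{k_1})(i,j)\,y_j\qquad(i\in S).$$
The right side is $O(1)$, and so was the left side before the change, by (7) and (8). Thus $|R_{k_1}|_2$ grows by $O(\sqrt{d/N})$ and stays below $\delta_{k_1}^{3101}$, which is all that Step A needs. The second bound in (5) is unaffected outside $S$.

For $i\in S$, sum (8) from $k_1$ onwards. The terms with $J^0$ and with $H_l$, $l<k_1$, vanish by our requirement, and the other $H_l$ are covered by (9). Also $\|J(y)-J(Z_{k_1})\|_2=O(\delta_{k_1}^{1/5})$. Let $y^\circ$ be $y$ with zeros on $S$. By (2),
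$$W(y^\circ)_i=W(y)_i-\sum_{j\in S}J(y)(i,j)y_j+O(d^2/N)=\beta g_i+O(\beta^2).\tag{11}$$

*The three properties.* Put $y(x)=y^\circ+x$ for $x\in\{-1,1\}^S$. The entries of $J(y^\circ)$ and $J(y(x))$ are within $O(d/N)$ of those of $J(y)$. By (2), (10) and (11),
$$E(y(x))=E_0+2N\beta\big(g(x)+O(d^2\beta)\big)+O(d^3).$$
This gives property 1 with $\sigma=2N\beta$.

By Prop.1(a), Corollary 1, (1) and (5), all elements of the matrix $J(y)-2\,\mathrm{Id}$ have modulus at most $\mu=2\tau+C\delta_0^{1/5}$. The choice of $S$ and the bound $\|J(y)-J(Z_{k_0})\|_2=O(\delta^{1/5})$ give $\sum_{j\in S}|J(y)(i,j)|\le2\mu+o(1)$ for $i\notin S$. By Prop.1(b), (5) and (2),
$$2-y_iW(y(x))_i\ge\gamma-C\delta_0^{1/40}-4\mu-o(1)\qquad(i\notin S).$$
On the extra sites this holds because $\Psi_i=-4m$ and $|(J^0(y-X))_i|\le4m$. A flip inside $S$ changes $E$ by $o(N)$, so by (3) the corresponding quantity for $i\in S$ is at least $-\mu-o(1)$.

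Now flip at most $r$ bits, not all in $S$. By (3), $E$ increases by at least
$$4N\big(\gamma-C\delta_0^{1/40}-(r^2+r+4)\mu-o(1)\big)\ge\gamma N .$$
This is property 2. Next, $|X|_4^4=N^{-1}\langle W(X),X\rangle$ is within $\tau+C\eta+o(1)$ of $\lambda$. The merit factor of $y(x)$ is $1/(|y(x)|_4^4-1)$, so (5) gives property 3.

*The number of subcubes.* Fix a successful history up to Step C of stage 0. That step rounds at least $n/2$ blocks, and no state of a block has probability above $1-\delta_0/4$. It succeeds with probability at least $1/2$, so it has at least $\frac12(1-\delta_0/4)^{-n/2}$ successful outcomes. Each can be continued to a subcube. Outcomes differing in more than $2d$ bits give disjoint subcubes, and $N^{2d}=e^{o(N)}$. A greedy selection therefore leaves $e^{cN}$ disjoint subcubes.

*The algorithm.* The objects in Prop.1 and the packing in Prop.2 do not depend on $N$. Every other step samples from an explicit distribution, evaluates or clips an explicit expression, or solves the convex minimization defining $\Phi$. Polynomial precision suffices throughout. The failure probabilities add up to at most $1/10+O(\delta_0^{1/12})+o(1)<1/3$. □

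## 3 Consequences for the Number of Local Optima

### 3.1 Larger Neighbourhoods

Theorem 1 determines the limiting range of merit factors of local optima, for every fixed radius.

**Corollary 2.** *Fix $r\ge1$, $F>1$ and $\varepsilon>0$. For some $c>0$ and all large $N$, LABS has at least $e^{cN}$ strict local optima of radius $r$ with merit factor within $\varepsilon$ of $F$. Conversely, every local optimum has merit factor at least $1-O(N^{-1/2})$.*

**Proof.** For the first claim apply Theorem 1 to $g(x)=x_1$. For the second, sum (3) over all single flips. Since $\sum_iy_iW(y)_i=N|y|_4^4$ and $\sum_i|B_{2i}|\le\sqrt N\,|y|_4^2$, a local optimum satisfies
$$|y|_4^4\le2+N^{-1/2}|y|_4^2+O(1/N).$$
Hence $|y|_4^4\le2+O(N^{-1/2})$. □

The second claim uses the averaging argument of Grover [15].

### 3.2 Vertex Cover Problems and Confidence Intervals

Suppose that $g$ takes different values at any two neighbouring points. By properties 1 and 2, the improving moves of LABS from a point of the subcube are then exactly the improving moves of $g$. Consider the descent that takes a uniformly random improving move, restarted from uniform points of the subcube. It finds the local optima with the same probabilities as it does on $g$. So the first repetition time and the Schnabel census of [1] also have the same distributions.

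This applies, with $r=1$, to the VCP objective used in [1], namely the size of a vertex set plus $d$ times the number of uncovered edges, for a graph with $d\ge2$ vertices. It is quadratic, no single flip leaves it unchanged, and its local optima are the minimal vertex covers.

**Corollary 3.** *There is $c>0$ such that, unless $NP\subseteq BPP$, none of the following tasks for the bit-flip LABS landscape can be done in randomized time polynomial in $N$, with probability at least 0.95 on every input.*

*(a) Given a subcube containing $\nu\ge1$ local optima, find $\nu_1\le\nu\le\nu_2$ with $\nu_2\le2^{N^c}\nu_1$.*

*(b) Given a subcube, find a sequence minimizing $E$ in it.*

*(c) Given a sequence, find a best local optimum reachable from it by improving moves.*

**Proof.** We use a standard blow-up; see [3] for related hardness results on graphs. Let a graph have $n$ vertices and independence number $\alpha$. Replace each vertex by a matching with $4n$ edges, and join the matchings of adjacent vertices completely. Each maximal independent set $U$ of the old graph gives $2^{4n|U|}$ maximal independent sets of the new one, and these are all. So the new graph has between $2^{4n\alpha}$ and $2^{4n\alpha+n}$ minimal vertex covers.

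Apply Theorem 1 to four times its VCP objective, without the constant term, taking $N$ to be a fixed large power of $n$. The LABS local optima in the subcube correspond exactly to the minimal covers. Choose $c$ with $N^c\le n$. Then an interval as in (a) determines $\alpha$, and so does a minimizer in (b). Every minimal cover is reachable by improving moves from the full vertex set, and no such move leaves the subcube. So a solution of (c) determines $\alpha$ too.

In each case we obtain $\alpha$ with probability at least $0.95\cdot2/3>0.6$, and computing $\alpha$ is NP-hard. □

## 4 Conclusions and Further Work

The LABS landscapes contain all quadratic landscapes with polynomially bounded integer coefficients, at a polynomial cost in length. The copies are closed under descent for a prescribed bounded radius, and they occur near every merit factor greater than 1. Thus, if $NP\not\subseteq BPP$, an efficient two-sided interval for the number of local optima in a subcube needs some further assumption, even for this single benchmark.

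The results are asymptotic, and the constants are far too poor to say anything about the lengths used in experiments. Corollary 3 concerns a given subcube or starting point. It does not assert hardness of the unrestricted LABS problem or of its total number of local optima. The proof also gives no information on the optima reached from a uniformly random sequence.

Three questions remain open here: whether the exponent in Corollary 2 can be taken independent of the radius, what the true growth rate of $\nu$ is, and whether the first repetition time under uniform restarts is exponential in $N$.
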